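\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hd}{\mathsf{H}}
\newcommand{\tl}{\mathsf{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Is There a \emph{Simple} Way to Win a Million Dollars?\\
A Dichotomy for Breiman's Coin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler bets repeatedly on a coin at favorable odds, and wants to reach a
target bankroll in the least expected number of rounds. Breiman conjectured
that a threshold strategy is optimal, and Hayes found a game in which none is.
We determine which coin games have any piecewise continuous optimal strategy.

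Suppose that either face may be backed, at reciprocal odds, and that a Kelly
bet multiplies the bankroll by $e^a$ or $e^{-b}$. If $a/b$ is rational, some
optimal strategy is piecewise linear, with pieces accumulating only at zero and
at the target. If $a/b$ is irrational, every optimal strategy has a
discontinuity in every interval of bankrolls, except for intervals on which it
always tries to win in one round. The second case includes every favorable
even-money game with a rational winning probability. Both results also hold
when only heads may be backed, provided heads has probability at least $1/2$
and pays at least even money. Finally, we solve Hayes's example at every
bankroll.
\end{abstract}

\section{The Question}

Fix $0<r<p<1$. A coin comes up heads with probability $p$, but the house sets
its odds as though the probability were $r$. Heads pays $(1-r):r$ and tails
pays $r:(1-r)$. A \emph{bet} from a bankroll $x$ is thus a pair $(u,v)$ of
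nonnegative numbers, the bankrolls after heads and after tails, with
\[
ru+(1-r)v=x.
\]
The target bankroll is $1$, and we call a bet \emph{finishing} if
$\max(u,v)\ge1$. Let $T(x)$ be the least expected number of rounds needed to
reach the target from $x$, over all ways of playing. A \emph{strategy} assigns
a bet $(u(x),v(x))$ to each $x\in(0,1)$. It is \emph{optimal} if it achieves
$T(x)$ from every $x$.

The Kelly bet~\cite{Kelly}, which maximizes the expected logarithm of the
bankroll, is $(xe^a,xe^{-b})$, where
\[
a=\log\frac pr, \qquad b=\log\frac{1-r}{1-p}.
\]
Breiman~\cite{Breiman} showed that Kelly betting is nearly optimal when the
target is far away. He conjectured that it becomes exactly optimal if we switch
to finishing bets above a suitable threshold. Hayes~\cite{Hayes} disproved this
for $p=2/3$ and $r=1/3$. He also observed an unexplained bump in the graph of
$T$, and left the structure of optimal betting as an open problem.

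This leaves the hope that Breiman had merely guessed the wrong formula. Perhaps
a few more thresholds, or a smooth correction to the Kelly bet, would give an
optimal strategy. Our main result says exactly when such a repair is possible.
Call a function on $(0,1)$ \emph{piecewise linear} if each compact subinterval
splits into finitely many intervals and points, on each of which the function
is affine.

\begin{theorem}\label{thm:main}
Let $0<r<p<1$.
\begin{itemize}
\item[(A)] If $a/b$ is irrational, then an optimal strategy can be continuous
on an interval only if all its bets there are finishing. In particular, its
discontinuities are dense in $(0,\min(r,1-r))$. Moreover, $T$ is neither convex
nor concave on any subinterval of $(0,1)$.
\item[(B)] If $a/b$ is rational, then $T$ is piecewise linear, and so is some
optimal strategy.
\end{itemize}
If $r\le1/2\le p$, the same holds for the game in which only heads may be
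backed.
\end{theorem}

Allowing bets to depend on the past does not help in (A), since the proof
applies to the first bet, viewed as a function of the initial bankroll.
Case (A) is also the typical one.

\begin{corollary}\label{cor:even}
In the even-money game, for every rational $p\in(1/2,1)$, and for all but
countably many real $p\in(1/2,1)$, every optimal strategy is discontinuous on a
dense subset of $(0,1/2)$.
\end{corollary}

\begin{proof}
Here $r=1/2$. The ratio $a/b$ is a nonconstant analytic function of $p$, so it
is rational only countably often. Now let $2p-1=k/n$ in lowest terms. If $a/b$
were rational, then $(n+k)^i(n-k)^j=n^{i+j}$ for some positive integers $i,j$.
This is impossible, as $n\ge2$ is coprime to $n\pm k$.
\end{proof}

Hayes's game has $a=b$, so it is one of the exceptions. In
Section~\ref{sec:bump} we solve it explicitly and account for the bump.

For comparison, the Kelly strategy is exactly optimal for
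diffusions~\cite{PS}, and in L\'evy markets where it has no upward
jumps~\cite{KP}. In unfavorable red-and-black the value function is singular,
but bold play is a simple optimal strategy~\cite{DS}. In discrete time,
corrections to Kelly betting near the target have recently been studied as
sequential tests. Fischer and Ramdas~\cite{FR} improve on it by avoiding
overshoot, without claiming optimality. Clerico, Wegel, Azangulov and
Rebeschini~\cite{CWAR} derive Bellman equations for rewards that decay with
time, solve the problem with a hard deadline, and approximate the discounted
one.

We start from two known ideas. The first is that betting strategies correspond
to sequential tests; see, for example, \cite[Theorem~2]{CWAR}. The second is
that likelihood ratio thresholds minimize a weighted sum of sample size and
error probability~\cite{WW,CRS}. Together they turn Breiman's problem into an
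infinite knapsack problem whose fractional version is solved greedily. Our work
lies in understanding how the leftover budget gets spent.

\section{Preliminaries}

A \emph{word} is a finite sequence of $\hd$'s and $\tl$'s. Let $P$ and $Q$ be
the laws of the tosses when heads has probability $p$ and $r$, respectively,
and let $P(w)$ and $Q(w)$ be the probabilities that the tosses begin with $w$.
The \emph{mass} of a set of words is the sum of their $Q(w)$. A word with $i$
heads and $j$ tails has \emph{level}
\[
\ell(w)=\log\bigl(P(w)/Q(w)\bigr)=ia-jb .
\]
Let $S_n$ be the level of the first $n$ tosses. With
$\zeta=\sqrt{pr}+\sqrt{(1-p)(1-r)}<1$, we have
\begin{equation}\label{eq:chernoff}
\Exp_P\, e^{-S_n/2}=\Exp_Q\, e^{S_n/2}=\zeta^n,
\qquad\text{so}\qquad Q(S_n\ge d)\le e^{-d/2}\zeta^n .
\end{equation}
In particular $S_n\to-\infty$ almost surely under $Q$. Define
\[
\psi(d)=Q\Bigl(\max_{n\ge0}S_n\ge d\Bigr), \qquad
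s(d)=Q\Bigl(\max_{n\ge1}S_n<d\Bigr).
\]
The function $\psi$ is left-continuous. Also $\psi(d)\le e^{-d}$, because
$e^{S_n}$ is a $Q$-martingale.

A \emph{plan} is a set $W$ of words, none a prefix of another. These are the
histories at which we intend to stop, having won. A word is \emph{reached} if
none of its proper prefixes is in $W$. It is \emph{live} if it is reached and
is not in $W$. The \emph{time} and \emph{price} of a plan are
\[
t(W)=\sum_{w\text{ live}}P(w), \qquad c(W)=\sum_{w\in W}Q(w).
\]
Thus $t(W)$ is the expected number of tosses before stopping. For a reached
word $w$, the \emph{subplan} at $w$ is $W_w=\{w':ww'\in W\}$. A sequence of
plans converges if, for each $K$, its members eventually agree on all words of
length less than $K$. The space of plans is compact, and $t$ and $c$ are lower
semicontinuous by Fatou's lemma.

Put $T(0)=\infty$, and $T(x)=0$ for $x\ge1$.

\begin{lemma}\label{lem:plans}
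For $0<x<1$ we have $T(x)=\min\{t(W):c(W)\le x\}$, and every minimizer has
price exactly $x$. The function $T$ is continuous and strictly decreasing on
$(0,1)$, and tends to infinity at $0$.
\end{lemma}

\begin{proof}
Under $Q$, the bankroll is a nonnegative martingale. So the histories at which
it first reaches the target form a plan of price at most $x$. (If the gambler
randomizes, condition on the random choices.) Kelly betting gives such a plan
with time $O(1+\log(1/x))$, by Wald's identity. By compactness the minimum is
attained, say by $W$.

Since $c(W)<1$, there are live words of every length. If $c(W)<x$, we could
save time by stopping at a long one. So $c(W)=x$. Holding the bankroll $c(W_w)$
after each reached word $w$ is now a legal way to play, and it reaches $1$ by
the time $W$ stops. This proves the formula and strict monotonicity.

Compactness also shows that $T$ is lower semicontinuous, hence
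right-continuous. Likewise $T\to\infty$ at $0$, since a plan of price $0$ has
infinite time. Finally, $W$ is infinite, since a finite plan of finite time has
price $1$. Replacing the stop at a long $w\in W$ by a minimizer for the
bankroll $1/2$ lowers the price, and adds only $P(w)T(1/2)$ to the time. So $T$
is left-continuous.
\end{proof}

We call the minimizers \emph{optimal plans}. Splitting a plan according to the
first toss gives
\begin{equation}\label{eq:bellman}
T(x)=\min\{1+pT(u)+(1-p)T(v): ru+(1-r)v=x\}\qquad(0<x<1).
\end{equation}
A bet attaining this minimum is an \emph{optimal bet}. A strategy is optimal if
and only if all its bets are. For the ``if'' direction,
iterating~\eqref{eq:bellman} shows that the duration $\tau$ satisfies
$\Exp\min(\tau,n)\le T(x)$ for every $n$.

Given an optimal bet $(u,v)$, we can join optimal plans for $\min(u,1)$ and
$\min(v,1)$ into an optimal plan $W$ for $x$. Its price must be $x$. Hence
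$u,v\le1$, and $(c(W_\hd),c(W_\tl))=(u,v)$. We call this pair the
\emph{first bet} of $W$.

The next lemma proves the last sentence of Theorem~\ref{thm:main}, given the
rest.

\begin{lemma}\label{lem:heads}
If $r\le1/2\le p$, then every optimal bet has $u\ge v$.
\end{lemma}

\begin{proof}
If $u<v$, exchange them. The bankroll needed falls by $(1-2r)(v-u)$, and the
expected time falls by $(2p-1)(T(u)-T(v))$. Both amounts are nonnegative, and
one is positive because $r<p$. This contradicts the strict monotonicity of $T$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $I\subset(0,1)$ be compact. The optimal plans with price in $I$ form a
compact set. On this set, the mass of $\{w\in W:|w|\ge K\}$ tends to $0$
uniformly as $K\to\infty$, and the price and first bet are continuous.
\end{lemma}

\begin{proof}
Suppose that optimal plans $W_n$ converge to $W$, and $c(W_n)\to x\in I$. Then
$c(W)\le x$ and $t(W)\le T(x)$, so $W$ is optimal and has price $x$. This gives
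compactness and continuity of the price. Dini's theorem gives the uniform
convergence, which in turn gives continuity of the first bet.
\end{proof}

We will compare plans with the rule ``stop once the level is at least $h$,''
which we call \emph{rule $h$}. Let $W^{K,h}$ be the plan that agrees with $W$
on words of length less than $K$, and follows rule $h$ from then on. By
Lemma~\ref{lem:compact} and~\eqref{eq:chernoff},
\begin{equation}\label{eq:close}
c(W^{K,h})-c(W)\to0 \quad\text{as } K\to\infty,
\end{equation}
uniformly for bounded $h$ and optimal $W$ with price in $I$. The same is true
if we switch to rule $h$ after only some of the words of length $K$.

Given $K$ and $h$, write $d_w=h-\ell(w)$. A \emph{deviation} of $W$ is a word
of length at least $K$ that is either \emph{early} ($w\in W$ and $d_w>0$) or
\emph{late} ($w$ is live and $d_w\le0$). The next lemma is the classical
optimality of the one-sided sequential probability ratio test~\cite{CRS}, with
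the cost of each deviation recorded.

\begin{lemma}\label{lem:account}
There are a constant $\kappa>0$ and a function $\varphi\ge0$, vanishing exactly
at $0$, with the following property. Put $\lambda_h=\kappa e^h$ and
$L_h(W)=t(W)+\lambda_hc(W)$. If $t(W)<\infty$, then the deviations of $W$ have
finite mass, and
\begin{align}
L_h(W)-L_h(W^{K,h})&=\lambda_h\sum Q(w)\,\varphi(d_w),\label{eq:L}\\
c(W)-c(W^{K,h})&=\sum\pm\, Q(w)\,s(d_w).\label{eq:c}
\end{align}
The sums are over deviations, with sign $+$ for early ones and $-$ for late
ones.

If $a/b$ is irrational, then as $d\to0$ we have $s(d)\to\chi$ and
$\varphi(d)\sim\chi|d|$, for a constant $\chi>0$. In that case $\varphi(d)$ is
at least a constant multiple of $\min(|d|,1)$ for all $d$.
\end{lemma}

\begin{proof}
For $y>0$, let $C(y)$ be the infimum of $t+yc$ over plans that toss at least
once, and let $U(y)=\min(y,C(y))$ be the infimum over all plans. Then
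\[
C(y)=1+pU(ye^{-a})+(1-p)U(ye^b).
\]
The function $C$ is concave, and $C(y)/y=\inf(t/y+c)$ decreases strictly from
$\infty$ to $0$. Define $\kappa$ by $C(\kappa)=\kappa$, and let
$\varphi(d)=|1-C(y)/y|$ with $y=\kappa e^d$.

Let $y_w=\kappa e^{d_w}$, so that $P(w)y_w=\lambda_hQ(w)$. Let $\Lambda_n$ be
the contribution to $L_h(W)$ from words of length less than $n$, plus
$\sum P(w)U(y_w)$ over reached words of length $n$. In passing to
$\Lambda_{n+1}$, each $U(y_w)$ is replaced by $y_w$ if $w\in W$, and by
$C(y_w)$ if $w$ is live. Rule $h$ always takes the smaller of the two. So, for
$n\ge K$, the difference $\Lambda_{n+1}-\Lambda_n$ is the part of the right
side of~\eqref{eq:L} with $|w|=n$. Kelly betting shows that $U(y)=O(\log y)$
for large $y$, so $U(y)=O(\sqrt y)$ for all $y$. By~\eqref{eq:chernoff},
$\Lambda_n\to L_h(W)$. The same argument gives $L_h(W^{K,h})=\Lambda_K$,
proving~\eqref{eq:L}.

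Early deviations have mass at most $1$, and late ones have mass at most
$e^{-h}t(W)$. Stopping at $w$ contributes $Q(w)$ to the price, whereas tossing
once more and then following rule $h$ contributes $Q(w)(1-s(d_w))$. So
$c(W^{n+1,h})-c(W^{n,h})$ is the part of the right side of~\eqref{eq:c} with
$|w|=n$. The words of $W^{n,h}$ of length at least $n$ have mass at most
$e^{-h}$ times the $P$-probability that $W$ tosses at least $n$ times. Hence
$c(W^{n,h})\to c(W)$, proving~\eqref{eq:c}.

If $a/b$ is irrational, then $S_n\ne0$ for $n\ge1$, so $s$ is continuous at
$0$. Also $\chi:=s(0)=(1-r)(1-\psi(b))>0$. By~\eqref{eq:L} with $K=1$, the
infimum $C(y)$ at $y=\kappa e^d$ is attained by a plan of price $1-s(d)$.
Evaluating the plans for $y$ and for $\kappa$ at both arguments shows that
$y-C(y)$ lies between $(y-\kappa)s(0)$ and $(y-\kappa)s(d)$. Thus
$\varphi(d)\sim\chi|d|$. The last claim follows because $\varphi$ is monotone
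on each side of $0$.
\end{proof}

The extensions of a reached word $w$ contribute $P(w)L_{h-\ell(w)}(W_w)$ to
$L_h(W)$. So we may also apply Lemma~\ref{lem:account} to one subplan at a
time.

\section{Irrational Games}\label{sec:irr}

Throughout this section $a/b$ is irrational, and hence so is $\theta=a/(a+b)$.
A word with $i$ heads and $j$ tails is \emph{at the point} $z=(i,j)$. We write
$|z|$, $\ell(z)$ and $Q(z)$ for the length, level and $Q$-probability of any
one such word. Note that $\ell(z)=(a+b)(|z|\theta-j)$.

Here is the idea of the proof. Think of the bankroll as a budget for buying
words to stop at, with the best bargains at the highest levels. The first bet
divides the budget between words that start with $\hd$ and words that start
with $\tl$. Each level contains only finitely many words, all of the same size.
While we save up for the next one, the spare money goes to smaller words at
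slightly worse levels. If the best of these are scarce, we must buy them on
both sides. Once the large word is nearly affordable, all of this money moves
to one side, and the bet jumps.

We use the standard properties of the continued fraction convergents $j_k/n_k$
of $\theta$ (see~\cite{Khinchin}). The errors $n_k\theta-j_k$ alternate in sign
and decrease in absolute value. We have
$1/(2n_k)<|n_{k-1}\theta-j_{k-1}|<1/n_k$, and
$|n\theta-j|\ge|n_{k-1}\theta-j_{k-1}|$ for all integers $j$ and $0<n<n_k$.
Take $k$ with $n_k\theta<j_k$, and set $f=(n_k-j_k,j_k)$,
$f'=(n_{k-1}-j_{k-1},j_{k-1})$ and $N=|f|$. Along this sequence,
$|f'|\to\infty$, $N-|f'|\to\infty$, and
\[
\ell(f')=\eps,\qquad \ell(f)=-\rho\eps,\qquad
\text{where } \eps\asymp1/N \text{ and } 0<\rho<1.
\]
(The symbol $\asymp$ means equality up to positive constant factors.)
Furthermore,
\begin{equation}\label{eq:spacing}
\text{distinct points whose lengths differ by less than $N$ have levels at
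least $\eps$ apart.}
\end{equation}

\begin{lemma}\label{lem:nowhere}
$T$ is neither convex nor concave on any subinterval of $(0,1)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of $x\in(0,1)$ for which there are $h$ and $M>0$ with
\[
T(x')+\lambda_hx'\ge T(x)+\lambda_hx-M(x'-x)^2
\quad\text{for all $x'$ near $x$.}
\]
A strictly decreasing function that is convex or concave has, almost
everywhere, a second-order Taylor expansion with negative slope. So it suffices
to show that $E$ has measure zero.

Let $x\in E$, and let $W$ be optimal for $x$. If $w$ is a long deviation,
switching to rule $h$ from $w$ onward changes the price by at most $Q(w)$, and
lowers $L_h$ by at least $\lambda_hQ(w)\varphi(d_w)$. Hence
$\lambda_h\varphi(d_w)\le MQ(w)$. So $|d_w|$ is exponentially small in $|w|$.

Take a large $N$ from our sequence, and let $\nu=\lfloor N^{1/17}\rfloor$.
By~\eqref{eq:spacing}, all deviations with length in $[\nu,N)$ are at a single
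point. So, for $n=\nu$ or $n=\nu^4$, no deviation has length in $[n,n^4)$. Let
$\tilde x$ be the mass of the words of $W$ shorter than $n^4$. The other words
of $W$ have level at least $h-1$, so~\eqref{eq:chernoff} gives
$0\le x-\tilde x\le\exp(-n^{7/2})$ when $N$ is large.

Now $\tilde x$ is determined by the number of words of $W$ at each point
shorter than $n$, together with the position of $h$ among the levels of points
shorter than $n^4$. So $\tilde x$ lies in a set of at most $2^{n^3}(n^8+1)$
numbers that depends only on $n$. Every $x\in E$ is within $\exp(-n^{7/2})$ of
this set for infinitely many $n$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

Next we count the words available at a point, using the cyclic shift argument
of Dvoretzky and Motzkin~\cite{DM}.

\begin{lemma}\label{lem:count}
There are constants $0<\alpha<\gamma$ with the following properties. First,
$Q(z)\asymp e^{-\gamma|z|}$ for points of bounded level. Second, fix $K$ and a
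compact interval $J$. Let $h\in J$, and suppose that $W^{K,h}$ reaches a word
$w_0$ of length $K$ and level below $h$. If $|\ell(z)-h|<a$ and $n=|z|$ is
large, then the words at $z$ reached by $W^{K,h}$ have mass
$\asymp n^{-3/2}e^{-\alpha n}$, and so do those among them that extend $w_0$.
These last estimates are uniform for a given game, $K$ and $J$.
\end{lemma}

\begin{proof}
A point $z=(i,j)$ of bounded level has $j=\theta n+O(1)$. This gives the first
claim, with $\gamma=-\theta\log(1-r)-(1-\theta)\log r$. By Stirling's formula,
$\binom njQ(z)\asymp n^{-1/2}e^{-\alpha n}$, where $\gamma-\alpha>0$ is the
entropy of $\theta$. By~\eqref{eq:chernoff}, $\alpha>0$. It remains to show
that both sets of words have size $\asymp\binom nj/n$. Note that bounded
changes in $n$ and $j$ alter $\binom nj$ by a bounded factor.

Draw a word as the graph of its successive levels. At least one of its cyclic
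shifts stays weakly below the chord joining its endpoints, and at most one
stays strictly below in between. Indeed, such a shift must begin where the
height above the chord is greatest.

For the lower bound, take the words $w_0w'\hd$ at $z$ in which $w'$ stays
weakly below its chord. Both ends of this chord are below $h$, so these words
are reached. For the upper bound, the prefixes of a reached word at $z$ have
level at most $\max(Ka,h+a)$. Prepend $k$ tails and append $k$ heads, for a
large constant $k$. The resulting word stays strictly below its chord.
\end{proof}

For the rest of this section, suppose for a contradiction that $(u(x),v(x))$ is
a continuous choice of optimal, non-finishing bets on a compact interval
$I_0\subset(0,1)$. For a compact subinterval $I$, chosen below, let $\WW$ be
the set of optimal plans that have some price $x\in I$ and have first bet
$(u(x),v(x))$. Every price in $I$ occurs. By Lemma~\ref{lem:compact} and the
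assumed continuity, $\WW$ is compact. Put
\[
\mu(h)=\min_{x\in I}\bigl(T(x)+\lambda_hx\bigr).
\]
We call $W^{K,h}$ the \emph{base} of $W\in\WW$.

\begin{lemma}\label{lem:setup}
We can choose $I$, an integer $K\ge1$, a compact interval $J$ of positive
length, and $\eta>0$, so that the following hold for all $h\in J$.
\begin{itemize}
\item[(a)] $\mu(h)$ is attained at distance at least $\eta$ from the ends of
$I$.
\item[(b)] Each base reaches a word of length $K$ and level below $h$ that
starts with $\hd$, and another that starts with $\tl$.
\item[(c)] For each base $B$, either $L_h(B)=\mu(h)$ or
$L_h(B)\ge\mu(h)+\eta$.
\item[(d)] The first bets of any two bases are equal or are at least $\eta$
apart.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nowhere}, there is an interval $I_1\subseteq I_0$ on which
$T$ dips strictly below its chord. Write the slope of this chord as
$-\lambda_{h^*}$. For $h$ in a small interval $J$ around $h^*$, the minimizers
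of $T(x)+\lambda_hx$ on $I_1$ stay away from the ends of $I_1$. Choose $I$ in
the interior of $I_1$ so that it contains them all with room to spare. This
gives (a).

By~\eqref{eq:close}, for large $K$ every base $B$ has its price in $I_1$, and
so $L_h(B)\ge\mu(h)$. The reached words of length $K$ that start with $\hd$
have mass at least $r(1-\max_I u)>0$, and similarly for $\tl$.
By~\eqref{eq:chernoff}, (b) holds for large $K$. Fix such a $K$.

A base is determined by $h$ and one of finitely many lists of words shorter
than $K$. So (c) and (d) concern finitely many functions of $h$. These are
left-continuous, because $\mu$ and $L_h(B)=\Lambda_K$ are continuous and $\psi$
is left-continuous. Any left-continuous function is, on some subinterval,
either identically zero or bounded away from zero. Shrink $J$ once for each
function.
\end{proof}

From now on, $N\to\infty$ along our sequence. All estimates are uniform over
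the plans and bankrolls considered. We will choose a point $z$, and define the
\emph{weight} of a set of words to be its mass divided by $Q(z)$. For a base
$B$, let $G_\hd$ and $G_\tl$ be the weights of the words at $z+f$ that are
reached by $B$ and start with $\hd$ and $\tl$, respectively. Let
$G=G_\hd+G_\tl$. These are the scarce words in our outline.

\begin{lemma}\label{lem:tune}
There is a constant $c_1>0$ such that, for each large $N$, there are a point
$z$ with $|z|\asymp N$ and a number $h=\ell(z)+\beta\eps\in J$, with
$1/4\le\beta\le1/2$, satisfying the following.
\begin{itemize}
\item[(i)] No point has level $h$. Every point of length at most $|z|+N$ has
level at distance at least $c_1\eps$ from $h$.
\item[(ii)] Every base has $G_\hd,G_\tl\ge c_1$ and $G\le1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the points $z$ whose level lies in the middle third of $J$. Their
lengths have bounded gaps, since $\theta$ is irrational. By
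Lemmas~\ref{lem:count} and~\ref{lem:setup}(b), whatever $\beta$ we choose,
$G_\hd$ and $G_\tl$ are both $\asymp F(|z|)$, where
\[
F(n)=(n+N)^{-3/2}e^{-\alpha(n+N)+\gamma n}.
\]
This tends to $0$ when $n/N$ is below a small constant, and to $\infty$ when
$n/N$ is above a large one. Also $F(n+1)\le e^\gamma F(n)$. Fix a small
constant $\sigma>0$, and take a longest such $z$ with $F(|z|)\le\sigma$. Then
$|z|\asymp N$ and $F(|z|)\asymp\sigma$, which gives (ii).

By~\eqref{eq:spacing}, only $O(1)$ points of length at most $|z|+N$ have level
in $[\ell(z),\ell(z)+3\eps/4]$. Also, there are only countably many levels in
all. So we can choose $\beta$ to satisfy (i).
\end{proof}

Four points will matter. By Lemmas~\ref{lem:count} and~\ref{lem:tune}, they
have the following properties.
\begin{center}
\begin{tabular}{l|c|c|c}
point & $(h-\ell)/\eps$ & weight of one word & weight reached by a base\\ \hline
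$z+f'$ & $-(1-\beta)$ & $o(1)$ & tends to $\infty$\\
$z$ & $\beta$ & $1$ & tends to $\infty$\\
$z+f$ & $\beta+\rho$ & $o(\eps)$ & $G$\\
$z+f-f'$ & $\beta+\rho+1$ & $o(1)$ & tends to $\infty$
\end{tabular}
\end{center}
Put $g=\chi Q(z)$. By Lemma~\ref{lem:account}, a deviation $w$ of weight
$\omega$ at any of these points changes the price by $\pm(1+o(1))g\omega$, and
raises $L_h$ by $(1+o(1))\lambda_hg\omega|d_w|$.

Let $x_0$ attain $\mu(h)$ as in Lemma~\ref{lem:setup}(a), and let $W_0\in\WW$
have price $x_0$. By~\eqref{eq:L} and Lemmas~\ref{lem:setup}(c)
and~\ref{lem:tune}(i), $W_0$ has no deviations, so it is its own base. We study
the bankrolls $x=x_0+gy$, for $0\le y\le1$, through the rescaled cost
\[
D(y)=\frac{T(x)+\lambda_hx-\mu(h)}{\lambda_h\,\eps\, g}-\beta y .
\]

\begin{lemma}\label{lem:upper}
Let $B$ be a base with $c(B)=x_0$ and $L_h(B)=\mu(h)$, and let $G$ be its
weight at $z+f$. For $0\le y\le1$,
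\begin{align}
D(y)&\le(1+\rho)y-\min(y,G)+o(1),\label{eq:up0}\\
D(y)&\le1-y+o(1).\label{eq:up1}
\end{align}
\end{lemma}

\begin{proof}
In each case we add deviations to $B$ until the price lies between
$x-o(\eps g)$ and $x$. The resulting plan $W$ satisfies
$T(x)+\lambda_hx\le L_h(W)+o(\eps g)$.

For~\eqref{eq:up0}, fix $0<\xi<c_1$. If $y>G-\xi$, first stop at reached words
at $z+f-f'$ of total weight $y-G+\xi+o(1)$. This cuts off a weight of only
$o(1)$ at $z+f$, by~\eqref{eq:chernoff}, since $|f'|\to\infty$. Then, in either
case, stop at as many reached words at $z+f$ as the budget $x$ allows. There
are enough of them to leave only $o(\eps g)$ unspent. The table gives
\[
\beta y+D(y)\le(\beta+\rho+1)y-\min(y,G-\xi)+o(1),
\]
and $\xi$ was arbitrary.

For~\eqref{eq:up1}, stop at one reached word at $z$. This cuts off a weight of
$o(1)$ at $z+f'$ and at $z+f$. Next, make late deviations at reached words at
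$z+f'$, one at a time, until the price is at most $x$. Their total weight is
$1-y+o(1)$, and $o(g)$ is left unspent. Spend it at $z+f$ as before. This gives
$\beta y+D(y)\le\beta+(1-\beta)(1-y)+o(1)$, which is~\eqref{eq:up1}.
\end{proof}

Now take any $W\in\WW$ of price $x=x_0+gy$, with $0\le y\le1$. Define the
\emph{effect} of a deviation $w$ to be $Q(w)s(d_w)/g$. Let
\begin{itemize}
\item $k$ be the number of deviations at $z$;
\item $A=A_\hd+A_\tl$ be the total effect of those at $z+f$, split by first
letter;
\item $A'$ be the total effect of all other early deviations;
\item $R$ be the total effect of the late deviations.
\end{itemize}

\begin{lemma}\label{lem:lower}
The base $B$ of $W$ has first bet $(u(x_0),v(x_0))$, price $x_0$, and
$L_h(B)=\mu(h)$. For this base, $A_\hd\le G_\hd+o(1)$ and
$A_\tl\le G_\tl+o(1)$. Moreover,
\begin{align}
y&=k+A+A'-R+o(1),\label{eq:budget}\\
D(y)&\ge\rho A+(1+\rho)A'+R-o(1).\label{eq:low}
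\end{align}
\end{lemma}

\begin{proof}
Applying~\eqref{eq:up1} with the base $W_0$ gives $L_h(W)-\mu(h)=O(\eps g)$. By
Lemma~\ref{lem:setup}(c), $L_h(B)=\mu(h)$. Writing $\omega_w$ for the weight of
$w$, equation~\eqref{eq:L} now gives
\begin{equation}\label{eq:small}
\sum_{\text{deviations }w}\omega_w\min(|d_w|,1)=O(\eps).
\end{equation}
Let $\Omega<\infty$ be the total weight of the deviations. Call a word
\emph{near} if $|d_w|\le3\eps$, and \emph{long} if $|w|\ge|z|+N$. Since
$\theta$ is irrational, the lengths of near words at distinct points differ by
an amount tending to infinity with $N$.

We first show that $\Omega=O(1)$. The deviations that are not both near and
long have weight $O(1)$, by~\eqref{eq:small} and Lemma~\ref{lem:tune}(i). A
near, long deviation either is reached by $B$ or properly extends another
deviation. Those of the first kind at $z+f$ have weight at most $G_\hd$ and
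$G_\tl$, according to first letter. Those of the first kind elsewhere have
weight $o(1)$, by summing Lemma~\ref{lem:count} over their lengths.

For the second kind, the near words properly extending a deviation $w$ have
total weight
\[
\omega_w\sum_{n\ge1}Q\bigl(|S_n-d_w|\le3\eps\bigr).
\]
By the strong Markov property, the sum is always at most
$\sum_{n\ge0}Q(S_n\ge-1)<\infty$. When $|d_w|\le\sqrt\eps$, it is $o(1)$ by
dominated convergence, since $S_n\ne0$. The deviations with $|d_w|>\sqrt\eps$
have weight $O(\sqrt\eps)$, by~\eqref{eq:small}. So the second kind has weight
$o(1+\Omega)$.

Altogether $\Omega\le O(1)+o(\Omega)$, so $\Omega=O(1)$. We also obtain the
bounds on $A_\hd$ and $A_\tl$, and we see that the near, long deviations away
from $z+f$ have weight $o(1)$.

By~\eqref{eq:c}, applied to $W_\hd$ and $W_\tl$, the first bets of $W$ and $B$
differ by $O(g)$. By uniform continuity of $u$ and $v$, those of $W$ and $W_0$
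differ by $o(1)$. Lemma~\ref{lem:setup}(d) shows that $B$ and $W_0$ have the
same first bet, and so the same price. Now~\eqref{eq:budget} follows
from~\eqref{eq:c}.

Finally, by~\eqref{eq:L}, a deviation with positive effect contributes to
$\beta y+D(y)$ at the rate $\varphi(d_w)/(\eps s(d_w))$ per unit of effect.
This rate is $|d_w|/\eps+o(1)$ if $w$ is near, and at least $3-o(1)$ otherwise.
Consider the near deviations that are not at $z$ or $z+f$. The long ones have
total effect $o(1)$. None has length at most $|z|$, since the weight of a
single such word would tend to infinity. The rest have length strictly between
$|z|$ and $|z|+N$. By~\eqref{eq:spacing}, their levels are at least $\eps$ from
both $\ell(z)$ and $\ell(z+f)$. So they have $d_w/\eps\ge\beta+\rho+1$ or
$d_w/\eps\le-(1-\beta)$. Since $\beta+\rho+1<3$, we conclude that
\[
\beta y+D(y)\ge\beta k+(\beta+\rho)A+(\beta+\rho+1)A'+(1-\beta)R-o(1).
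\]
Subtracting $\beta$ times~\eqref{eq:budget} gives~\eqref{eq:low}.
\end{proof}

The first bet divides the extra money $x-x_0$ into two shares. In units of $g$,
the smaller share is
\[
\Delta(y)=\frac1g\min\bigl\{r\,(u(x)-u(x_0)),\ (1-r)(v(x)-v(x_0))\bigr\}.
\]
By~\eqref{eq:c} and Lemma~\ref{lem:lower}, each share is the signed total
effect of the deviations with the corresponding first letter.

\begin{lemma}\label{lem:jump}
If $k\ge1$, then $y\ge1/3-o(1)$ and $\Delta(y)\le o(1)$. If $k=0$, then
$y\le5/8+o(1)$; and if also $y\ge1/4$, then $\Delta(y)\ge c_1-o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lower}, we may apply Lemma~\ref{lem:upper} to the base of
$W$.

\medskip\noindent{\bf Case A:} $k\ge1$. Eliminating $R$ from~\eqref{eq:low}
gives $D(y)\ge k-y+A+A'-o(1)$. By~\eqref{eq:up1}, $k=1$ and $A+A'=o(1)$. So the
share that does not contain the deviation at $z$ is at most $o(1)$.
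By~\eqref{eq:up0}, $1-y\le2y+o(1)$.

\medskip\noindent{\bf Case B:} $k=0$. Eliminating $A'$ from~\eqref{eq:low}
gives
\[
D(y)\ge(1+\rho)y-A+(2+\rho)R-o(1).
\]
Since $A\le1/4+o(1)$, comparison with~\eqref{eq:up1} gives $y\le5/8+o(1)$. If
$y\ge1/4$, then $y\ge G$, and comparison with~\eqref{eq:up0} gives
\[
(G_\hd-A_\hd)+(G_\tl-A_\tl)+(2+\rho)R\le o(1).
\]
Each of the three terms is at least $-o(1)$, so each is $o(1)$. The two shares
are therefore at least $G_\hd-o(1)$ and $G_\tl-o(1)$, and
Lemma~\ref{lem:tune}(ii) applies.
\end{proof}

We can now reach our contradiction. Fix a large $N$. Let $Y_0$ and $Y_1$ be the
sets of $y\in[0,1]$ for which $\WW$ contains a plan of price $x_0+gy$ with
$k=0$ and with $k\ge1$, respectively. They cover $[0,1]$. They are closed,
because $\WW$ is compact and $k$ depends on only finitely many words. By
Lemma~\ref{lem:jump}, $0\in Y_0$ and $1\in Y_1$. So they share a point $y$. At
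this point Lemma~\ref{lem:jump} gives $y\ge1/4$, and then
$c_1-o(1)\le\Delta(y)\le o(1)$, which is absurd.

If an optimal strategy were continuous on an interval and non-finishing at one
of its points, it would be non-finishing on a compact subinterval $I_0$. We
have just ruled this out. Together with Lemma~\ref{lem:nowhere}, this proves
Theorem~\ref{thm:main}(A).

\section{Rational Games}

Now let $a=m\delta$ and $b=m'\delta$, where $m,m'$ are coprime positive
integers. All levels lie in $\delta\Z$, and each level contains words of
arbitrarily small mass. This will let us spend a budget exactly. We use
Kakeya's theorem~\cite{Kakeya}: if each term of a positive, non-increasing,
summable sequence is at most the sum of the later terms, then every number
between $0$ and the total is the sum of a subset of the terms.

\begin{lemma}\label{lem:smallx}
For all large $h\in\delta\Z$, we have $\psi(h+\delta)<\psi(h)$, and $T$ is
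affine with slope $-\lambda_h$ on $[\psi(h+\delta),\psi(h)]$.
\end{lemma}

\begin{proof}
Call a word a \emph{tie} if it has level $h$ and all its proper prefixes have
lower level. Ties exist, since $\tl^j\hd^i$ is one whenever $ia-jb=h$. Start
from rule $h+\delta$, and stop in addition at any chosen set of ties. Every
deviation from rule $h$ then has level $h$. By~\eqref{eq:L} with $K=0$, the
resulting plan minimizes $L_h$. So $T(x)+\lambda_hx$ has the same value at the
prices of all these plans.

Each chosen tie $w$ adds $Q(w)(1-\psi(\delta))$ to the price. Choosing none
gives the price $\psi(h+\delta)$, and choosing all gives $\psi(h)$. If a tie
$w$ has $i$ heads and $j$ tails, then
\[
\hd^k\,\tl^{j+m}\,\hd^{i+m'-k}\qquad(0\le k<h/a)
\]
are distinct ties, each of mass $r^{m'}(1-r)^mQ(w)<Q(w)$. For large $h$ their
total mass exceeds $Q(w)$. By Kakeya's theorem, every intermediate price
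occurs.
\end{proof}

For larger bankrolls, we use a history on which the bankroll has become small
to absorb any leftover money.

\begin{lemma}\label{lem:PL}
$T$ is piecewise linear.
\end{lemma}

\begin{proof}
Fix a compact interval $I\subset(0,1)$, and $h_0\in\delta\Z$ such that
Lemma~\ref{lem:smallx} applies from $h_0-\delta$ onward. Let $W$ be optimal for
some $x\in I$. The constants $K_0,h_1,\eta,K$ below do not depend on $x$ or
$W$.

The reached words of any given length have mass at least $1-x$. So, by
Lemma~\ref{lem:compact}, for a large $K_0$ some reached word $w$ of length
$K_0$ has $y:=c(W_w)\le\psi(h_0)$. Since $P(w)T(y)\le T(x)$, we also have
$y\ge\psi(h_1)$ for some $h_1\in\delta\Z$. Choose $h\in\delta\Z\cap[h_0,h_1]$
with $\psi(h)$ nearest to $y$. Then
$[y-\eta,y+\eta]\subseteq[\psi(h+\delta),\psi(h-\delta)]$ for some $\eta>0$.

Change $W$ in two ways. On words of length at least $K>K_0$ that do not extend
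$w$, switch to rule $h+\ell(w)$. By~\eqref{eq:close}, for large $K$ this
changes the price by at most $\eta Q(w)$. Then replace $W_w$ by an optimal plan
of price $y'$, chosen so that the total price is $x$ again. We have
$|y'-y|\le\eta$. By Lemma~\ref{lem:smallx},
\[
T(y')-T(y)=-\lambda_{h'}(y'-y)
\quad\text{for some real } h'\in[h-\delta,h].
\]
So the second change does not increase $L_{h'+\ell(w)}$. Nor does the first.
For $h'>h-\delta$ this follows from~\eqref{eq:L}, because rules $h'+\ell(w)$
and $h+\ell(w)$ coincide, and for $h'=h-\delta$ it follows by continuity.

The new plan is therefore optimal for $x$, and
\[
T(x)=t_0+P(w)\,T(y'),\qquad y'=(x-c_0)/Q(w),
\]
where $t_0$ and $c_0$ are the time and price due to words that do not extend
$w$. There are finitely many possibilities for $(w,h,t_0,c_0)$, and for each of
them $T(y')$ is given by one of two affine formulas. So the graph of $T$ over
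$I$ lies in finitely many lines. Being continuous, $T$ can pass from one line
to another only where they cross.
\end{proof}

\begin{lemma}\label{lem:strategy}
Some optimal strategy is piecewise linear, with $u$ or $v$ constant on each
piece.
\end{lemma}

\begin{proof}
It suffices to treat a compact interval $I\subset(0,1)$. We claim that, for
some $\eta>0$, each coordinate of each optimal bet from $I$ lies in
$[\eta,1-\eta]\cup\{1\}$. The coordinates stay away from $0$ because $T$ is
bounded on $I$. Suppose that optimal bets with $u<1$ converge to a bet $(1,v)$
from $x\in I$. Since $T\ge1$ on $(0,1)$, we get $T(x)\ge1+p+(1-p)T(v)$,
contradicting~\eqref{eq:bellman}. The other coordinate is handled in the same
way.

Let $Z$ be the finite set consisting of $1$ and the breakpoints of $T$ in
$[\eta,1-\eta]$. If no optimal bet from $x$ is finishing, take the optimal bet
with the largest $u$. If $T$ were affine near both $u$ and $v$, the expression
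in~\eqref{eq:bellman} would be locally affine in $u$, hence locally constant,
and we could increase $u$. So each $x\in I$ has an optimal bet with $u\in Z$ or
$v\in Z$. By Lemma~\ref{lem:PL}, each of these finitely many betting rules is
optimal on a finite union of intervals and points of $I$.
\end{proof}

Lemmas~\ref{lem:PL} and~\ref{lem:strategy} give part (B). With
Lemma~\ref{lem:heads}, this completes the proof of Theorem~\ref{thm:main}.

\section{The Bump}\label{sec:bump}

We end with Hayes's game, $p=2/3$ and $r=1/3$, in which a bet satisfies
$u+2v=3x$. He showed that $T(2^{-k})=3k$, and that $u=1$ is optimal for
$x\ge1/2$~\cite[Lemmas 3.1 and 3.3]{Hayes}. Thus
\begin{equation}\label{eq:hayes}
T(x)=1+\tfrac13\,T\bigl(\tfrac{3x-1}2\bigr)\qquad(1/2\le x<1).
\end{equation}
Finitely many applications of~\eqref{eq:hayes} bring any bankroll below $1/2$,
so the following theorem determines $T$ everywhere. Let $V$ interpolate
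linearly between the points $(2^{-k},3k)$, for $k\ge0$.

\begin{theorem}\label{thm:hayes}
In Hayes's game, for $0<x\le1/2$,
\[
T(x)=\begin{cases}
\min\bigl(\tfrac{20}3-6x,\ 14-24x\bigr)&\text{if } 7/18\le x\le5/12,\\
V(x)&\text{otherwise.}
\end{cases}
\]
An optimal strategy is given by
\[
u(x)=\begin{cases}
7/18&\text{if } 7/36<x<5/24,\\
2x&\text{for all other } x\le1/4,\\
1/2&\text{if } 1/4<x\le1/3,\\
2/3&\text{if } 1/3<x\le11/27,\\
1&\text{if } 11/27<x<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Rule $k\log2$ has price $2^{-k}$ and time $3k$. By~\eqref{eq:L}, both it and
rule $(k+1)\log2$ minimize $L_{k\log2}$. So $T$ lies on or above each of the
lines that make up $V$. The first four are $6-6x$, $9-12x$, $12-24x$ and
$15-48x$.

Next, $T(u)\ge4-3u$ for all $u<1$. For $u\le2/3$ this follows from the first
line, and for $u>2/3$ it follows from that line and~\eqref{eq:hayes}. So a bet
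with $u<1$ leads to an expected time of at least
\[
1+\tfrac23(4-3u)+\tfrac13(9-12v)=\tfrac{20}3-6x.
\]
The bet with $u=1$ leads to at least $1+\frac13(15-48v)=14-24x$. This proves
that $T$ is at least the claimed function, which we call $\hat T$.

Put $\hat T(2/3)=2$ and $\hat T(1)=0$. The stated strategy keeps the bankroll
in $(0,1/2]\cup\{2/3,1\}$ once it is there. On this set it satisfies
$\hat T(x)=1+\frac23\hat T(u)+\frac13\hat T(v)$ for $x<1$. For the Kelly bets,
this follows from $V(2x)=V(x)-3$, since neither outcome lies in $(7/18,5/12)$.
For the other bets it follows by substitution into the four lines above.
Iterating, and using $\hat T\ge0$, shows that the expected duration is at most
$\hat T(x)$.
\end{proof}

So the bump that Hayes saw near $0.41$ is a triangle of height $1/9$ above $V$,
with its peak at $11/27=0.407\ldots$. It arises because the stop at the word
$\hd$ cannot be bought in part. His upper bound $T(7/18)\le13/3$ is exact, and
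$7/18$ is precisely where the bump begins.

Some questions remain. Theorem~\ref{thm:main}(A) concerns exact optimality, and
the savings that force the jumps are tiny. We do not know the rate at which
strategies with $n$ linear pieces can approach optimality, or whether the jumps
come with a dense set of corners in $T$. We have also not treated the
heads-only game when $p<1/2$ or $r>1/2$.

\end{document}
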